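# Exact Learning Curves of Kernel Interpolation and Wide Neural Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves of kernel machines and wide networks are usually predicted from the eigenvalues and eigenfunctions of the kernel under the data density $\mu$. We determine the true average learning curve of kernel interpolation, with a relative error that vanishes as the sample grows, uniformly over all square-integrable targets. The data have a continuous positive density on a compact manifold without boundary, of fixed dimension $m$. The kernel is of isotropic Sobolev type with eigenvalue decay exponent $b$, where $m\ge3$ or $b<2$. For $m\ge2$ this includes the Neural Tangent Kernel (NTK) of ReLU networks with biases, at any fixed depth.

The answer is a spectral formula for a different eigenproblem. The density $\mu$ is replaced by $\mu^b$, and each mode is damped by a universal function defined through a Poisson process. We deduce exact prefactors of scaling laws, exact mode errors for smooth targets, and a universal limit for the error caused by label noise. We also prove that the usual spectral formula can be off by any constant factor, and can have the wrong exponent if the density vanishes at one point.

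## 1. Introduction

A theory of generalization should say how the test error depends on the model, the data distribution, the target and the number of samples $p$. Bordelon, Canatar and Pehlevan (2020) proposed such a theory for kernel regression, and through the NTK (Jacot et al., 2018) for wide networks. Their approximate formula uses only the kernel's eigenvalues under the data distribution and the target's coefficients in the eigenbasis. It predicts that eigenmodes are learned one after another, and that the error eventually follows a power law.

Power laws appear when $p\to\infty$ on a fixed data distribution. In this limit the approximation behind the formula is not justified. It replaces the posterior variance at a new input by its average, but in fixed dimension that variance depends on where the nearest samples happen to lie.

We solve this limit without the approximation. Throughout, the inputs lie on a compact $m$-dimensional manifold without boundary and the kernel is of isotropic Sobolev type, with $m\ge 3$ or $b<2$. The densities are continuous and positive unless we say otherwise. The results are as follows.

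- We give a formula for the average error of kernel interpolation whose relative error tends to zero uniformly over all $L^2$ targets and noise levels (Theorem 1). The target may change with $p$.
- The modes in this formula are the eigenfunctions of the kernel under the tilted density $\mu^b$. For ReLU networks with biases, $b=1+1/m$.
- For smooth targets, and for random targets with power-law spectra below the saturation threshold, we obtain the scaling laws with their exact prefactors (Propositions 2 and 3). These determine the best sampling density.
- Label noise of variance $\sigma^2$ contributes $V\sigma^2$ in the limit. The constant $V$ depends only on $m$ and $b$.
- For a fixed kernel, the limiting ratio of the true error to the usual prediction takes every value in $(0,\infty)$. If the density is allowed one zero, the predicted exponent can fail for a smooth target (Proposition 4).

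### 1.1 Related Work

The spectral formula goes back to Sollich and Halees (2002) and was developed by Bordelon et al. (2020), Canatar et al. (2021) and Cui et al. (2021). It has been proved under concentration assumptions on the features (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024) and on spheres of growing dimension (Xiao et al., 2022). These results do not cover Sobolev kernel interpolation in fixed dimension. The variational approximation of Malzahn and Opper (2002) lets the posterior variance depend on position, which is the mechanism behind our tilt. Tomasini et al. (2022) found that the spectral formula fails for step targets when the density vanishes at the step.

For random inputs in fixed dimension, earlier theorems give rates and bounds. Krieg and Sonnleitner (2020) and Long et al. (2024) treat noiseless data. Rakhlin and Zhai (2019) and Haas et al. (2023) bound the noise error from below, and Mallinar et al. (2022) predict from the spectral formula that it has a finite limit. Sharper calculations exist in one dimension (Ritter, 2000) and on lattices (Stein, 1999; Spigler et al., 2020). We know of no earlier asymptotically exact learning curve for these interpolants with random inputs in a fixed dimension $m\ge2$.

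Our proof adapts ideas from several areas:

- cutoff arguments for the decay of cardinal functions on regularly spread points (Hangelbroek et al., 2010);
- random minimal scales from stochastic homogenization (Armstrong & Smart, 2016);
- Poisson local limits (Penrose & Yukich, 2003);
- limit operators (Rabinovich et al., 2004).

That many small constraints act as an effective potential is classical in the dilute case (Cioranescu & Murat, 1982). Velikanov and Yarotsky (2021) analyzed the NTK through its singularity on the diagonal.

## 2. Kernel Interpolation Learning Curves

All proofs are in the Supplementary Information (SI).

### 2.1 Notation and Problem Setup

Let $M\subset\mathbb R^d$ be a compact smooth submanifold without boundary, of dimension $m$ and with volume element $dx$. The inputs $x_1,\dots,x_p$ are independent with density $\mu$. Each label $y_i$ is $f^*(x_i)$ plus independent noise of mean zero and variance $\sigma^2$. The predictor and its average error under a test density $q$ are

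$$
\hat f(x)=\mathbf y^\top\mathbf K^{-1}\mathbf k(x),\qquad E_g=\mathbb E\int_M(\hat f-f^*)^2\,q\,dx, \tag{1}
$$

where $\mathbf K_{ij}=K(x_i,x_j)$ and $\mathbf k(x)_i=K(x,x_i)$. The usual case is $q=\mu$. We make three assumptions.

**(A1)** The densities $\mu$ and $q$ are continuous and strictly positive.

**(A2)** The operator $Tu=\int K(\cdot,y)u(y)\,dy$ is positive and injective on $L^2(M)$. It is a classical pseudodifferential operator of order $-2s<-m$, with principal symbol $c|\xi|^{-2s}$ for a constant $c>0$.

**(A3)** With $b=2s/m$, either $m\ge3$ or $b<2$.

Assumption (A2) describes kernels that are smooth off the diagonal and have an isotropic singularity on it. Examples are the Laplace kernel, the Matérn kernels $(1-\Delta_M)^{-s}$ and the NTKs of Section 3. Rescaling $K$ does not change $\hat f$, so we set $c=1$.

Let $(\lambda_\rho,\phi_\rho)$ be the eigenpairs of $K$ under $\mu$, and let $f_\rho=\int f^*\phi_\rho\,\mu\,dx$. The eigenvalues decay like $\rho^{-b}$. For $q=\mu$ and $\sigma=0$, the prediction of Bordelon et al. (2020) is

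$$
E_{\rm spec}=\frac{\sum_\rho f_\rho^2\,\kappa^2/(\lambda_\rho+\kappa)^2}{1-p^{-1}\sum_\rho\lambda_\rho^2/(\lambda_\rho+\kappa)^2},\qquad \sum_\rho\frac{\lambda_\rho}{\lambda_\rho+\kappa}=p. \tag{2}
$$

### 2.2 Interpolation on a Poisson Process

Let $Y=\{\zeta_i\}$ be a Poisson process of unit intensity on $\mathbb R^m$. Let $w_i$ minimize $\int|\xi|^{2s}|\hat w(\xi)|^2d\xi$ among the functions $w\in H^s(\mathbb R^m)$ with $w(\zeta_j)=\delta_{ij}$. For $z=|\xi|^{-2s}$, define

$$
\Psi(z)=\Big(\mathbb E\Big|1-\sum_iw_i(0)e^{\mathrm i\xi\cdot\zeta_i}\Big|^2\Big)^{1/2},\qquad
\bar\Psi(z)=\mathbb E\Big[1-\sum_iw_i(0)e^{\mathrm i\xi\cdot\zeta_i}\Big],\qquad
V=\mathbb E\sum_iw_i(0)^2 .
$$

Thus $\Psi$ and $\bar\Psi$ are the root mean square error and the mean error made in interpolating a plane wave. All three objects depend only on $m$ and $s$.

**Proposition 1.** *Assume $s>m/2$ and (A3). The functions $w_i$ exist almost surely, $\mathbb E(\sum_i|w_i(0)|)^2<\infty$, and $0<V<\infty$. The functions $(1+z)\Psi(z)$ and $(1+z)\bar\Psi(z)$ extend continuously to $[0,\infty]$, and the first is strictly positive there. Moreover $\Psi(0)^2=1+V$, and*

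$$c_1=\lim_{z\to\infty}z\bar\Psi(z)>0,\qquad c_2=\lim_{z\to\infty}z^2\Psi(z)^2>0 .$$

### 2.3 The Exact Learning Curve

Consider the tilted eigenproblem

$$
\int_MK(x,y)\,\tilde\phi_\rho(y)\,\mu(y)^b\,dy=\tilde\lambda_\rho\,\tilde\phi_\rho(x), \tag{3}
$$

with the $\tilde\phi_\rho$ orthonormal in $L^2(\mu^bdx)$. Expand the target as $f^*=\sum_\rho\tilde f_\rho\tilde\phi_\rho$.

**Theorem 1.** *Assume (A1)–(A3). There is a sequence $\delta_p\to0$, depending only on $M,K,\mu,q$, such that for all large $p$, every $f^*\in L^2(M)$ and every $\sigma\ge0$,*

$$
|E_g-E_*|\le\delta_pE_*,\qquad
E_*=\int_M\Big|\sum_\rho\Psi(p^b\tilde\lambda_\rho)\,\tilde f_\rho\,\tilde\phi_\rho\Big|^2q\,dx+V\sigma^2. \tag{4}
$$

*The mean predictor satisfies*

$$
\Big\|f^*-\mathbb E\hat f-\sum_\rho\bar\Psi(p^b\tilde\lambda_\rho)\,\tilde f_\rho\,\tilde\phi_\rho\Big\|_{L^2}^2\le\delta_p\,(E_*-V\sigma^2). \tag{5}
$$

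Since $\Psi(z)\asymp1/(1+z)$, the tilted mode $\rho$ is unlearned while $p^b\tilde\lambda_\rho\ll1$ and learned once $p^b\tilde\lambda_\rho\gg1$. A spectral principle therefore does hold, for the modes of (3). On uniform data these are the usual modes, and (4) is a sum over them.

The tilt has a simple explanation, which the proof does not use. Near $x$ the samples have spacing $(p\mu(x))^{-1/m}$, so the posterior variance is of order $(p\mu(x))^{1-b}$. This variance acts as a local ridge. The number of samples per unit volume, divided by the local ridge, is $(p\mu(x))^b$.

### 2.4 Power Laws and Mode Errors

Let $E_\rho=\mathbb E\big(\int(\hat f-f^*)\phi_\rho\,\mu\,dx\big)^2$ be the error in the usual mode $\rho$.

**Proposition 2.** *Assume (A1)–(A3) and $\sigma=0$. Fix $f^*\in H^{2s}(M)$ and put $u=T^{-1}f^*$. Then, with $\rho$ fixed,*

$$
p^{2b}E_g\to c_2\int_M q\,\mu^{-2b}u^2\,dx,\qquad
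p^{2b}E_\rho\to c_1^2\Big(\int_M\mu^{1-b}u\,\phi_\rho\,dx\Big)^2. \tag{6}
$$

For the target $f^*=\phi_{\rho'}$, the second limit is $(c_1/\lambda_{\rho'})^2(\int\mu^{2-b}\phi_{\rho'}\phi_\rho\,dx)^2$. So a nonuniform density generally moves error from one usual mode into others at leading order.

**Proposition 3.** *Assume (A1)–(A3) and $\sigma=0$. Let $f^*$ be a centered random function, independent of the inputs. Suppose its covariance is a classical pseudodifferential operator of order $-m-\beta$ with principal symbol $\vartheta(x)|\xi|^{-m-\beta}$, where $0<\beta<4s$. Then the error averaged over $f^*$ satisfies*

$$
p^{\beta/m}E_g\to C_\beta\int_Mq\,\vartheta\,\mu^{-\beta/m}dx,\qquad
C_\beta=\int_{\mathbb R^m}\frac{\Psi(|\xi|^{-2s})^2}{|\xi|^{m+\beta}}\frac{d\xi}{(2\pi)^m}\in(0,\infty). \tag{7}
$$

The exponents $2b$ and $\beta/m$ are the ones predicted by Spigler et al. (2020) and Bordelon et al. (2020). Both limits of $E_g$ have the form $\int W\mu^{-t}dx$. If $q$ and the target are held fixed and $W$ is continuous and positive, Hölder's inequality shows that the best training density is $\mu\propto W^{1/(1+t)}$.

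### 2.5 Comparison with the Spectral Formula

**Proposition 4.** *Fix $M$ and $K$ satisfying (A2) and (A3). Let $q=\mu$ and $\sigma=0$.*

*(a) As $\mu$ ranges over smooth positive densities and $f^*$ over nonzero smooth targets, $\lim_p E_g/E_{\rm spec}$ takes every value in $(0,\infty)$.*

*(b) Let $\mu$ be continuous with $\mu(x)\asymp|x-x_0|^\chi$, where $x_0\in M$ and $m/(2b-1)<\chi<m$. Let $f^*$ be smooth with $(T^{-1}f^*)(x_0)\neq0$. Then $E_{\rm spec}\asymp p^{-2b}$, whereas*

$$E_g\ge c\,p^{-1-2bm/(m+\chi)}\gg p^{-2b}.$$

## 3. Wide ReLU Networks

Let $M\subset\mathbb S^{d-1}$. Consider a fully connected ReLU network with $L\ge2$ layers and bias variance $\omega^2$. Put $v_l=1+l\omega^2$ and $\Sigma_1=K_1=x\cdot x'+\omega^2$. Its NTK $K_L$ is given by $\cos\theta_l=\Sigma_l/v_l$ and

$$
\Sigma_{l+1}=\frac{v_l}{\pi}\big(\sin\theta_l+(\pi-\theta_l)\cos\theta_l\big)+\omega^2,\qquad
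K_{l+1}=\Sigma_{l+1}+\Big(1-\frac{\theta_l}{\pi}\Big)K_l .
$$

At infinite width and with zero initial output, training to zero square loss gives the predictor (1) with $K=K_L$ (Jacot et al., 2018).

**Proposition 5.** *Suppose that $\omega>0$, or that $M$ contains no antipodal pair. Then $K_L$ satisfies (A2) with $2s=m+1$. Hence for $m\ge2$ the results of Section 2 apply, with $b=1+1/m$.*

Under these conditions and (A1), we obtain three laws.

- A nonzero smooth target is learned at the rate $p^{-2-2/m}$, with the prefactor in (6).
- A random two-layer ReLU teacher with covariance $\Sigma_2$ has $\beta=3$. The error is asymptotic to $Cp^{-3/m}\int q\mu^{-3/m}dx$, where $C$ does not depend on the depth of the student.
- With noisy labels, $E_g\to V\sigma^2$ for every fixed target. The constant $V$ depends on the intrinsic dimension alone.

The bias-free NTK on the whole sphere has a second singularity at antipodal points and is not covered.

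## 4. Conclusion

For Sobolev-type kernels and positive densities on a compact manifold, under (A3), the learning curve of interpolation is asymptotically determined by the tilted eigenproblem and one universal function. The usual spectral formula misses the tilt.

We have no closed form for $\Psi$ and no rate for $\delta_p$. The theorem therefore does not say how large $p$ must be in high dimension. Manifolds with boundary and positive ridge parameters are not treated.

---

# Supplementary Information

Constants $c,C$ never depend on $p$, on the sample or on points of $M$. In SI 1–5 they do not depend on the target either.

## SI 1. Rescaling and Basic Inequalities

We use the following standard consequences of (A2) (Shubin, 2001).

- $A=T^{-1}$ is a classical operator of order $2s$ with principal symbol $|\xi|^{2s}$.
- The reproducing kernel Hilbert space is $H^s(M)$, with squared norm $\int uAu\asymp\|u\|_{H^s}^2$.
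- Off the diagonal, the kernel of $A$ is bounded by $C|x-y|^{-m-2s}$.
- The commutator of $A$ with a smooth function has order $2s-1$.

We measure lengths in units of $h=p^{-1/m}$. Put $r(x,y)=|x-y|/h$, $d\bar x=p\,dx$ and

$$
\mathcal E(u,v)=h^{2s}\int u\,Av\,d\bar x,\qquad \|u\|_h^2=\int u^2d\bar x+\mathcal E(u,u).
$$

Let $\alpha=\min(2s-m,2)$. Assumption (A3) says exactly that $\alpha<m$. Fix $\epsilon\in(0,\frac12]$ such that $\gamma:=2s-\epsilon>m$ and $(1+\epsilon)\alpha<m$. Fix also a smooth $\eta:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$.

**Lemma 1.** *Let $u,v\in H^s(M)$.*

1. *$\|u\|_\infty\le C\|u\|_h$.*
2. *If $\delta\ge1$ and every point of $M$ is within $\delta h$ of a zero of $u$, then $\|u\|_h^2\le C\delta^{2s}\mathcal E(u,u)$.*
3. *If the supports of $u$ and $v$ are at distance at least $Rh$, then $|\mathcal E(u,v)|\le CR^{-2s}\|u\|_h\|v\|_h$.*
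4. *Let $\psi=\psi_*((\cdot-x_0)/(Rh))$, with $R\ge1$ and a fixed $\psi_*\in C_c^\infty(\mathbb R^d)$. Then $\|\psi u\|_h\le C\|u\|_h$ and*
$$|\mathcal E(\psi u,v)-\mathcal E(u,\psi v)|\le CR^{-1}\|u\|_h\|v\|_h.$$

*Proof.* Part 1 follows from $\|u\|_\infty\le C\|u\|_{L^2}^{1-m/2s}\|u\|_{H^s}^{m/2s}$.

For part 2 we use the sampling inequality of Arcangéli et al. (2007, Theorem 4.1). On a Euclidean ball, if $s>m/2$ and $u$ vanishes on an $\ell$-dense set with $\ell$ small, it gives $\|u\|_{L^2}\le C\ell^s\|u\|_{H^s}$. A partition of unity transfers this to $M$. For $\ell$ bounded below the inequality is trivial. Take $\ell=\delta h$.

Part 3 is Schur's test with the kernel bound $Cr^{-m-2s}$.

For part 4, let $e_\theta(x)=e^{\mathrm i\theta\cdot x/h}$ and $k=\lceil s\rceil$. By the Leibniz rule and interpolation between orders $0$ and $k$, multiplication by $e_\theta$ has norm at most $C(1+|\theta|)^k$ for $\|\cdot\|_h$. Extend $\mathcal E$ bilinearly, and put $u_t=e_{t\theta}u$ and $v_t=e_{(1-t)\theta}v$. The commutator $[A,\theta\cdot x]$ has order $2s-1$, so

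$$
\Big|\frac d{dt}\mathcal E(u_t,v_t)\Big|\le C|\theta|\,p\,h^{2s-1}\|u_t\|_{H^{s-1/2}}\|v_t\|_{H^{s-1/2}}\le C|\theta|(1+|\theta|)^{2k}\|u\|_h\|v\|_h .
$$

Integrate over $t\in[0,1]$. By Fourier inversion, $\psi$ is a superposition of the functions $e_{\theta/R}$ with weights of modulus proportional to $|\hat\psi_*(\theta)|$. Both claims follow. ∎

A *blow-up* consists of a sequence $p\to\infty$, points $y_p\to y_0$ of $M$, and linear isometries $O_p:\mathbb R^m\to T_{y_p}M$. We write $\iota_p(\zeta)=\exp_{y_p}(hO_p\zeta)$. In these coordinates, $r$ and $d\bar x$ converge locally uniformly to Euclidean distance and Lebesgue measure.

For $v\in C_c^\infty(\mathbb R^m)$, let $v_p=v\circ\iota_p^{-1}$ in the normal chart at $y_p$, extended by zero. Then

$$
(h^{2s}Av_p)\circ\iota_p\to(-\Delta)^sv\ \text{ locally uniformly},\qquad |h^{2s}Av_p|\le C_v(1+r(y_p,\cdot))^{-m-2s}. \tag{SI.1}
$$

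Indeed, let $a_p$ be the full symbol of $A$ in that chart. Then $h^{2s}a_p(h\zeta,\xi/h)\to|\xi|^{2s}$, with the bound $C(1+|\xi|)^{2s}$. This gives the convergence and the bound near the support. Away from the support, use the kernel bound.

## SI 2. Decay of the Posterior Covariance

For a finite nonempty $X\subset M$, let $H_X=\{u\in H^s:u|_X=0\}$. Let $G_X$ be the reproducing kernel of $(H_X,\mathcal E)$. It equals $p^{b-1}$ times the posterior covariance given $X$. For a continuous $U>0$, let $G^U$ be the reproducing kernel of $H^s$ with the inner product $\mathcal E(u,v)+\int Uuv\,d\bar x$.

Let $R_X(x)$ be the least $R\in\{1,2,4,\dots\}$ such that, for every power of two $R'\ge R$, each point of $M\cap B(x,2R'h)$ is within $R'^{\epsilon/2s}h$ of $X$. Adding points to $X$ cannot increase $R_X$.

Suppose $X$ contains at least $p/2$ independent samples. Covering $M\cap B(x,2R'h)$ by $CR'^m$ balls of radius $R'^{\epsilon/2s}h/2$ shows that the condition fails at scale $R'$ with probability at most $CR'^m\exp(-cR'^{\epsilon m/2s})$. (It cannot fail once $R'^{\epsilon/2s}h$ exceeds the diameter of $M$.) Hence every moment of $R_X(x)$ is bounded, uniformly in $x$ and $p$.

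**Lemma 2.** *We have*

$$|G_X(x,y)|\le CR_X(x)^{2s}\,G_X(x,x)^{1/2}\,(1+r(x,y))^{-\gamma}.$$

*In particular $G_X(x,x)\le CR_X(x)^{4s}$. Also $|G^U(x,y)|\le C_U(1+r(x,y))^{-\gamma}$.*

*Proof.* Let $R_j=2^{j+j_0}R_X(x)$, where the constant integer $j_0$ is chosen below. Put $\eta_j=\eta((\cdot-x)/(R_jh))$, $\psi_0=\eta_0$ and $\psi_j=\eta_j-\eta_{j-1}$. Only finitely many $\psi_j$ are nonzero on $M$, and they sum to $1$. Let

$$u=G_X(x,\cdot),\qquad a_j=\|\psi_ju\|_h,\qquad B=\max_j2^{j\gamma}a_j .$$

The function $\psi_ju$ vanishes on $X$ and outside $B(x,2R_jh)$. Lemma 1(2) therefore gives $a_j^2\le CR_j^\epsilon\,\mathcal E(\psi_ju,\psi_ju)$. Since $\psi_j^2u\in H_X$, we have $\mathcal E(u,\psi_j^2u)=u(x)\mathbf 1_{j=0}$. Thus

$$
\mathcal E(\psi_ju,\psi_ju)=u(x)\mathbf 1_{j=0}+\sum_k\big[\mathcal E(\psi_j\psi_ku,\psi_ju)-\mathcal E(\psi_ku,\psi_j^2u)\big].
$$

For $|k-j|\le2$, the bracket is at most $CR_j^{-1}a_ja_k$ by Lemma 1(4). For $|k-j|\ge3$, the supports of $\psi_j$ and $\psi_k$ are at least $R_jh/4$ apart, so the bracket is at most $CR_j^{-2s}a_ja_k$ by Lemma 1(3). Using $\sum_ka_k\le CB$, we get

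$$
a_j^2\le CR_0^\epsilon u(x)\mathbf 1_{j=0}+Ca_jB\big(R_j^{\epsilon-1}2^{-j\gamma}+R_j^{-\gamma}\big)
\le CR_0^\epsilon u(x)\mathbf 1_{j=0}+CR_0^{-1/2}2^{-j\gamma}a_jB .
$$

Choose $j_0$ so that $CR_0^{-1/2}\le\frac12$, and take $j$ attaining the maximum in $B$. This gives $B^2\le CR_0^\epsilon u(x)$.

If $\psi_j(y)\neq0$, then $2^{-j}\le3R_0/(1+r(x,y))$. Lemma 1(1) now yields $|u(y)|\le CBR_0^\gamma(1+r(x,y))^{-\gamma}$, which proves the first claim. Setting $y=x$ gives the second.

For $G^U$, the inner product controls $\|\cdot\|_h^2$ directly, and the term with $U$ cancels in each bracket. The same proof applies with $R_X(x)$ replaced by $1$. ∎

**Lemma 3.** *Let $x\notin X$, and let $r_1,\dots,r_N$ be those distances $r(x,x_j)$, $x_j\in X$, that are less than $1$. Then*

$$G_X(x,x)^{-1}\le C^{N+1}\prod_jr_j^{-\alpha}.$$

*Proof.* For $v\in H_X$ we have $v(x)^2\le G_X(x,x)\,\mathcal E(v,v)$.

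If $2s-m\le2$, take $v=\eta(2(\cdot-x)/(\delta h))$ with $\delta=\min(1,r_1,\dots,r_N)$. Then $v(x)=1$ and $\mathcal E(v,v)\le C\delta^{-\alpha}$.

Otherwise $\alpha=2$, and we take

$$
v(y)=\eta\Big(\frac{2(y-x)}h\Big)\prod_{j\le N}\frac{(y-x_j)\cdot(x-x_j)}{h\,|x-x_j|}.
$$

Then $v(x)=\prod_jr_j$. Derivatives of order $k\le\lceil s\rceil$ are at most $C^{N+1}h^{-k}$, so $\mathcal E(v,v)\le C^{N+1}$. ∎

For $y\notin X$, put $w_y^X=G_X(y,\cdot)/G_X(y,y)$. This is the function of least norm that equals $1$ at $y$ and vanishes on $X$. For the training set $X$, write $w_i=w_{x_i}^{X\setminus x_i}$. Then $\hat f=\sum_iy_iw_i$.

Let $X$ consist of $p$, $p-1$ or $p-2$ independent samples. Lemma 3, independence and $(1+\epsilon)\alpha<m$ give

$$\mathbb E\,G_X(y,y)^{-1-\epsilon}\le C(1+C/p)^p\le C.$$

Adding a deterministic point $y'$ multiplies the bound of Lemma 3 by at most $C(1+r(y,y')^{-\alpha})$. Write $\|\cdot\|_*$ for the $L^{2+\epsilon}$ norm over the sample. Lemma 2 and Hölder's inequality give

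$$
\begin{aligned}
\|G_X(y,x)\|_*+\|G_{X\cup y'}(y,x)\|_*+\|w_y^X(x)\|_*&\le C(1+r(x,y))^{-\gamma},\\
\|w_y^{X\cup y'}(x)\|_*&\le C\big(1+r(y,y')^{-\alpha/2}\big)(1+r(x,y))^{-\gamma}.
\end{aligned} \tag{SI.2}
$$

Since $\gamma>m$, we also have

$$
\int(1+r(y,x))^{-\gamma}(1+r(x,y'))^{-\gamma}d\bar x\le C(1+r(y,y'))^{-\gamma}. \tag{SI.3}
$$

## SI 3. Local Sequences of Operators

Consider operators on $L^2(M)$ of the form

$$B_pg(y)=D_p(y)g(y)+\int N_p(y,y')g(y')\,d\bar y'.$$

We call the sequence *local* if it has two properties.

- $|D_p|\le C$ and $|N_p|\le C(1+r^{-\alpha})(1+r)^{-\gamma}$.
- There are functions $D$ and $N$ such that, along every blow-up, $D_p(\iota_p\zeta)\to D(y_0)$ and $N_p(\iota_p\zeta,\iota_p\zeta')\to N(y_0,\zeta'-\zeta)$ for all $\zeta\ne\zeta'$.

Its *symbol* is

$$\hat B(y,\xi)=D(y)+\int N(y,\zeta)e^{\mathrm i\xi\cdot\zeta}d\zeta .$$

We call the sequence *regular* if the bound holds without the factor $1+r^{-\alpha}$ and the convergence also holds for $\zeta=\zeta'$. Multiplication by a continuous function is regular. By (SI.3) and dominated convergence, sums, products and adjoints of regular sequences are regular. Their symbols are the corresponding sums, products and conjugates.

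**Lemma 4.** *A local sequence satisfies $\limsup_p\|B_p\|\le\sup|\hat B|$.*

*Proof.* Fix $R\ge1$. Let $\eta_y(x)=\eta((x-y)/(Rh))/n(x)$, with $n(x)$ chosen so that $\int\eta_y(x)^2d\bar y=1$. For large $p$ we have $n^2\asymp R^m$, and

$$0\le1-\int\eta_y(x)\eta_y(x')\,d\bar y\le\min\big(1,\,Cr(x,x')^2/R^2\big).$$

By Schur's test, the norm of $B_p-\int\eta_yB_p\eta_y\,d\bar y$ is at most a quantity that tends to $0$ as $R\to\infty$. By Cauchy–Schwarz, the norm of $\int\eta_yB_p\eta_y\,d\bar y$ is at most the supremum over $y$ of the norm of $B_p$ compressed to $B(y,2Rh)$.

Take a subsequence realizing the upper limit of these suprema, choose points $y_p$ that nearly attain them, and pass to a blow-up. On a fixed ball, $D_p\circ\iota_p\to D(y_0)$ uniformly, because for bounded $\zeta_p$ the points $\iota_p\zeta_p$ are the base points of another blow-up. The part of the kernel with $|\zeta-\zeta'|<\delta$ has norm $O(\delta^{m-\alpha})$. The remaining part converges in Hilbert–Schmidt norm by dominated convergence.

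So the compressions converge in norm to a compression of the Fourier multiplier $\hat B(y_0,\cdot)$, whose norm is at most $\sup|\hat B|$. Let $R\to\infty$. ∎

## SI 4. The Poisson Limit

Let $\langle u,v\rangle_s=\int u(-\Delta)^sv$ on $H^s(\mathbb R^m)$. For a locally finite $Y\subset\mathbb R^m$, let $H_Y$ be the subspace of functions vanishing on $Y$. Write $G_Y(\zeta,\cdot)$ for an element of $H_Y$ such that $\langle G_Y(\zeta,\cdot),v\rangle_s=v(\zeta)$ for all $v\in H_Y$. It is unique when it exists.

**Lemma 5.** *Fix a blow-up and $\zeta\in\mathbb R^m$. Suppose that on every ball $\iota_p^{-1}X_p$ coincides with $Y$ for large $p$, and that $R_{X_p}(\iota_p\zeta)$ is bounded. Then $G_Y(\zeta,\cdot)$ exists and is the locally uniform limit of $G_{X_p}(\iota_p\zeta,\iota_p\,\cdot)$.*

*Likewise, $G^U(\iota_p\zeta,\iota_p\,\cdot)$ converges locally uniformly to the kernel of $((-\Delta)^s+U(y_0))^{-1}$.*

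*Proof.* Let $u_p=G_{X_p}(\iota_p\zeta,\cdot)$. Lemma 2 shows that $\|u_p\|_h$ is bounded. Multiply $u_p$ by a cutoff to a normal chart of fixed size and compose with $\iota_p$. The resulting sequence is bounded in $H^s(\mathbb R^m)$. A subsequence converges weakly and locally uniformly to some $u\in H_Y$.

Let $v\in C_c^\infty\cap H_Y$. Then $v_p\in H_{X_p}$ for large $p$, so $\mathcal E(u_p,v_p)=v(\zeta)$. By (SI.1), $\langle u,v\rangle_s=v(\zeta)$. Such $v$ are dense in $H_Y$: cut off, mollify, and correct the finitely many values on $Y$ with bump functions. Hence $u=G_Y(\zeta,\cdot)$. Uniqueness gives convergence of the whole sequence.

The proof for $G^U$ is the same, with $Y$ empty and the term $U(y_0)\int uv$ added. ∎

Put $S_U=(1+p^bTU)^{-1}$. The function $v=f-S_Uf$ solves $(h^{2s}A+U)v=Uf$. Therefore

$$S_Uf=f-\int G^U(\cdot,y)U(y)f(y)\,d\bar y .$$

By Lemmas 2 and 5,

$$
S_U\ \text{ is regular, with symbol }\ (1+U(y)|\xi|^{-2s})^{-1}. \tag{SI.4}
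$$

Now let $X_p$ consist of $p$, $p-1$ or $p-2$ independent samples, and fix a blow-up. On each ball, $\iota_p^{-1}X_p$ converges in total variation to a Poisson process $Y$ of intensity $\mu(y_0)$. By Borel–Cantelli, every subsequence has a further subsequence and a coupling under which the two processes almost surely coincide on each ball for large $p$.

By Fatou's lemma, $\liminf R_{X_p}(\iota_p\zeta)<\infty$ almost surely. Lemma 5 then shows that $G_Y(\zeta,\cdot)$ exists. It also shows that for each $R$, almost surely,

$$\mathbf 1\{R_{X_p}(\iota_p\zeta)\le R\}\;\big|G_{X_p}(\iota_p\zeta,\iota_p\zeta')-G_Y(\zeta,\zeta')\big|\to0 .$$

The radii are tight, so the kernels converge in probability. The same holds with a deterministic point $\iota_p\zeta''$ added to $X_p$. It also holds for the functions $w$, because $G_Y(\zeta,\zeta)>0$ for $\zeta\notin Y$.

By (SI.2), products of two such quantities are uniformly integrable. We conclude:

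**(P)** Along any blow-up, the expectation of any quantity in (SI.2), or of a product of two of them, converges to its analogue for $Y$. Here the points are fixed in the coordinates $\iota_p$, with $y\ne y'$. By Fatou's lemma, the bounds (SI.2) also hold for $Y$.

## SI 5. Derivation of the Generalization Error

### The error as a local quadratic form

Let $S=S_{\mu^b}$ and $g=Sf^*$, so that $f^*=g+p^bT(\mu^bg)$. Write $I$ for interpolation on the training set $X$.

For $\varphi\in L^2$, the function $u=p^bT\varphi$ satisfies $\mathcal E(u,v)=\int\varphi v\,d\bar x$. Also, $u-Iu$ is the orthogonal projection of $u$ onto $H_X$. Hence

$$
(u-Iu)(x)=\int G_X(x,y)\varphi(y)\,d\bar y. \tag{SI.5}
$$

The noiseless error $e=f^*-If^*$ is therefore

$$
e(x)=g(x)-\sum_iw_i(x)g(x_i)+\int G_X(x,y)\mu(y)^bg(y)\,d\bar y. \tag{SI.6}
$$

Let $X'$ and $X''$ consist of $p-1$ and $p-2$ independent samples. By exchangeability, $\mathbb Ee=\bar Q_pg$, where $\bar Q_p$ has diagonal part $1$ and kernel

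$$
\bar N_p(y,y')=\mu(y')^b\,\mathbb E\,G_X(y,y')-\mu(y')\,\mathbb E\,w_{y'}^{X'}(y).
$$

Squaring (SI.6) gives $\mathbb E\int qe^2dx=\int g\,Q_pg\,dx$. Here $Q_p$ has diagonal part

$$
D_p(y)=q(y)+\mu(y)\int q(x)\,\mathbb E\big[w_y^{X'}(x)^2\big]d\bar x,
$$

and its kernel is the symmetrization of

$$
\begin{aligned}
2q(y)\bar N_p(y,y')+\int q(x)\,\mathbb E\Big[\;&\mu(y)^b\mu(y')^b\,G_X(y,x)G_X(y',x)\\
&-2\mu(y)\mu(y')^b\,w_y^{X'}(x)\,G_{X'\cup y}(y',x)\\
&+(1-\tfrac1p)\mu(y)\mu(y')\,w_y^{X''\cup y'}(x)\,w_{y'}^{X''\cup y}(x)\Big]d\bar x .
\end{aligned}
$$

By (SI.2) and (SI.3), these kernels obey the bounds required of a local sequence. The same bounds justify the expansion for every $g\in L^2$. By (P) and dominated convergence, $Q_p$ and $\bar Q_p$ are local. Their limits are given by the same formulas on $\mathbb R^m$, with $Y$ in place of $X,X',X''$ and with the constants $\mu_0=\mu(y_0)$ and $q_0=q(y_0)$.

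### The symbols and the proof of Proposition 1

For Proposition 1 we may use any example satisfying (A1) and (A2), such as a Matérn kernel on the uniform sphere.

We use the Mecke formula (Last & Penrose, 2017, Chapter 4). It expresses the expectation of a sum over one or two distinct Poisson points as an integral against the intensity, with those points added to the process. Together with (P), it shows that all the functions

$$w_i=G_{Y\setminus\zeta_i}(\zeta_i,\cdot)/G_{Y\setminus\zeta_i}(\zeta_i,\zeta_i)$$

exist almost surely. They are orthogonal to $H_Y$, so they are the minimizers of Section 2.2. It also shows that the random measure

$$
\nu=\delta_0-\sum_iw_i(0)\delta_{\zeta_i}+\mu_0^b\,G_Y(0,\zeta)\,d\zeta
$$

has square-integrable total variation. Write $\hat\nu(\xi)=\int e^{\mathrm i\xi\cdot\zeta}\nu(d\zeta)$.

By the Mecke formula, the limiting form of $Q_p$ at a real $g\in C_c^\infty(\mathbb R^m)$ is $q_0$ times the expected squared $L^2$ norm of the Poisson analogue of (SI.6). By stationarity and Plancherel's theorem, this equals

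$$
q_0\,\mathbb E\int\Big(\int g(x+\zeta)\,\nu(d\zeta)\Big)^2dx=q_0\int|\hat g(\xi)|^2\,\mathbb E|\hat\nu(\xi)|^2\frac{d\xi}{(2\pi)^m}.
$$

Both $\hat Q(y_0,\cdot)$ and $q_0\,\mathbb E|\hat\nu|^2$ are even and continuous, so they are equal. The symbol of $\bar Q_p$ is $\mathbb E\hat\nu$, directly from the Mecke formula.

For $v\in C_c^\infty$, the function $v-\sum_iv(\zeta_i)w_i$ belongs to $H_Y$. Pairing it with $G_Y(0,\cdot)$ gives

$$(-\Delta)^sG_Y(0,\cdot)=\delta_0-\sum_iw_i(0)\delta_{\zeta_i}.$$

Put $\Xi(x)=\int G_Y(x,\zeta)e^{\mathrm i\xi\cdot\zeta}d\zeta$ and $z=\mu_0^b|\xi|^{-2s}$. Taking Fourier transforms gives $\hat\nu(\xi)=(|\xi|^{2s}+\mu_0^b)\,\Xi(0)$ for all $\xi$, and for $\xi\ne0$,

$$
\hat\nu(\xi)=(1+z)\Big(1-\sum_iw_i(0)e^{\mathrm i\xi\cdot\zeta_i}\Big).
$$

The construction of the $w_i$ commutes with rotations and dilations. Rescaling $Y$ to unit intensity therefore gives

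$$
\hat Q=q_0(1+z)^2\Psi(z)^2,\qquad \hat{\bar Q}=(1+z)\bar\Psi(z),\qquad D(y_0)=q_0(1+V). \tag{SI.7}
$$

For the last identity we used $V=\mathbb E\int w_0^Y(\zeta)^2d\zeta$ at unit intensity, where $w_0^Y=G_Y(0,\cdot)/G_Y(0,0)$. This follows from the Mecke formula and stationarity. It is positive because $w_0^Y$ is continuous and equals $1$ at the origin.

A symbol is continuous at $\xi=0$ and tends to its diagonal part as $|\xi|\to\infty$. This gives the continuous extensions to $[0,\infty]$, and $\Psi(0)^2=1+V$.

To prove positivity, suppose that $\mathbb E|\hat\nu(\xi)|^2=0$ for some $\xi\in\mathbb R^m$. By stationarity, almost surely $\Xi=0$ almost everywhere. Choose $v\in C_c^\infty\cap H_Y$ with $\int ve^{\mathrm i\xi\cdot\zeta}d\zeta\ne0$. Since $G_Y$ is symmetric,

$$
0=\int\Xi\,(-\Delta)^sv=\int e^{\mathrm i\xi\cdot\zeta}\langle G_Y(\zeta,\cdot),v\rangle_s\,d\zeta=\int ve^{\mathrm i\xi\cdot\zeta}d\zeta,
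$$

a contradiction. Fubini's theorem applies because $|(-\Delta)^sv(x)|\le C_v(1+|x|)^{-m-2s}$ and $\mathbb E\int|G_Y(x,\zeta)|d\zeta$ is a finite constant. Hence $(1+z)\Psi(z)>0$ on $[0,\infty]$, and in particular $c_2>0$.

It remains to show $c_1>0$. We have $\mathbb E\int G_Y(0,\zeta)d\zeta=c_1\mu_0^{-b}$, so

$$p^{-1}\,\mathbb E\iint G_X\,d\bar x\,d\bar y\to c_1\int\mu^{-b}dx.$$

For every $v\in H_X$,

$$\iint G_X\,d\bar x\,d\bar y\ge2\int v\,d\bar x-\mathcal E(v,v).$$

Take $cp$ disjoint balls of radius $h$ centered on $M$. Let $v$ be $t$ times the sum of standard bumps in those balls that contain no sample. Each ball is empty with probability at least $c$. So the right side has expectation at least $(ct-Ct^2)p$. A small fixed $t$ gives $c_1>0$. ∎

### Proof of Theorem 1

Define $F\in C[0,1]$ by $F(1/(1+z))=(1+z)\Psi(z)$. By Proposition 1, $\min F>0$.

The operator $S$ is self-adjoint on $L^2(\mu^bdx)$, whose norm is equivalent to that of $L^2(dx)$. Its eigenvalues are $1/(1+p^b\tilde\lambda_\rho)$. Hence

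$$
F(S)g=\sum_\rho\Psi(p^b\tilde\lambda_\rho)\tilde f_\rho\tilde\phi_\rho,\qquad \int q\,|F(S)g|^2dx\ge c\|g\|_{L^2}^2. \tag{SI.8}
$$

Let $P$ be a real polynomial with $\|F-P\|_\infty\le\delta\le1$ on $[0,1]$. Then $\|F(S)-P(S)\|\le C\delta$ for all $p$. By (SI.4) and (SI.7), the sequence $Q_p-P(S)^*qP(S)$ is local, and its symbol is bounded by $C\delta$. Apply Lemma 4 and let $\delta\to0$. This gives

$$
\|Q_p-F(S)^*qF(S)\|\to0 .
$$

These operators do not depend on the target. With (SI.8), this proves (4) for $\sigma=0$, uniformly in $f^*$. The same argument applied to $\bar Q_p$ proves (5).

The noise adds

$$\sigma^2\,\mathbb E\sum_i\int qw_i^2\,dx=\sigma^2\int(D_p-q)\,dy$$

to the error. By (SI.7) and dominated convergence, the last integral tends to $V>0$. ∎

## SI 6. Learning Curves for Smooth and Random Targets

*Proof of Proposition 2.* Let $\tilde T=T\mu^b$, so that $f^*=\tilde T(\mu^{-b}u)$. The functions $z\Psi(z)$ and $z\bar\Psi(z)$ are bounded. Dominated convergence in the basis $\tilde\phi_\rho$ gives, in $L^2$,

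$$
p^b\Psi(p^b\tilde T)f^*\to\sqrt{c_2}\,\mu^{-b}u,\qquad p^b\bar\Psi(p^b\tilde T)f^*\to c_1\mu^{-b}u .
$$

Theorem 1 now gives the first limit in (6). It also gives $p^b\,\mathbb Ee\to c_1\mu^{-b}u$.

It remains to bound the variance of $\int e\phi_\rho\mu\,dx$. Let $e'$ be the error with $x_1$ removed from the sample. Then $e-e'=-w_1e'(x_1)$. Put $R=R_{X\setminus x_1}(x_1)$. Since $\phi_\rho$ is bounded, Lemma 2 and (SI.5) give

$$
\Big|\int w_1\phi_\rho\mu\,dx\Big|\le\frac{CR^{2s}}{p\,G_{X\setminus x_1}(x_1,x_1)^{1/2}},\qquad
|e'(x_1)|\le\frac{CR^{4s}}{p^b}\int\frac{|u(y)|\,d\bar y}{(1+r(x_1,y))^{\gamma}} .
$$

By the Efron–Stein inequality, the variance is at most $p$ times the mean square of the product of these two quantities. Condition on $x_1$, use the moment bounds of SI 2, and then apply Schur's test. The variance is at most $Cp^{-1-2b}\|u\|_{L^2}^2$, which is $o(p^{-2b})$. ∎

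*Proof of Proposition 3.* Let $\Sigma$ be the covariance operator and $\tau=(m+\beta)/2s$. Real powers of $T$ are classical pseudodifferential operators (Shubin, 2001). Hence $\Sigma=T^{\tau/2}(\vartheta+Z)T^{\tau/2}$ with $Z$ compact.

Since $S(1+p^bT)=S+(1-S)\mu^{-b}$, we can write

$$\Psi(p^b\tilde T)=W_pS_1,\qquad W_p=F(S)\big[S+(1-S)\mu^{-b}\big],$$

where $S_1=(1+p^bT)^{-1}$ and $W_p$ is uniformly bounded. Put $J(z)=z^{\tau/2}/(1+z)$ and $J_p=J(p^bT)$. Theorem 1 is uniform in the target, so we may average it over $f^*$. Using $b\tau=1+\beta/m$, we get

$$
p^{\beta/m}E_g=(1+o(1))\,p^{-1}\operatorname{Tr}\big[W_p^*qW_p\,J_p(\vartheta+Z)J_p\big].
$$

By Weyl's law, the $j$th eigenvalue of $p^bT$ is of order $(p/j)^b$. The condition $0<\beta<4s$ says exactly that $\int_0^\infty J(t^{-b})^2dt<\infty$. It follows that $\|J_p\|_{\rm HS}^2=O(p)$ and $\|J_p\|^2=o(p)$. Splitting $Z$ into a finite-rank operator and an operator of small norm shows that its contribution is $o(1)$.

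We now make two approximations. First replace $F$ by a uniformly close polynomial. Then cut $J$ off near $0$ and $\infty$, and approximate $J(z)(1+z)/z$ uniformly by a polynomial in $z/(1+z)$. This replaces $J_p$ by a polynomial in $1-S_1$ without constant term. For large $p$, the Hilbert–Schmidt error is an arbitrarily small multiple of $\sqrt p$. The corresponding error in $J(|\xi|^{-2s})$ is arbitrarily small in $L^2(d\xi)$.

After these replacements, the operator under the trace is regular and trace class, with zero diagonal part and a continuous kernel. Its trace divided by $p$ is

$$\int N_p(y,y)\,dy\to\int N(y,0)\,dy .$$

By Fourier inversion, this limit is the integral of the symbol against $d\xi\,dy/(2\pi)^m$. Removing the approximations gives

$$
p^{\beta/m}E_g\to\iint q\,\vartheta\,\Psi(\mu^b|\xi|^{-2s})^2\,|\xi|^{-m-\beta}\frac{d\xi\,dy}{(2\pi)^m}.
$$

The substitution $\xi\mapsto\mu^{1/m}\xi$ yields (7). The constant $C_\beta$ is finite and positive because $\Psi(z)\asymp1/(1+z)$. ∎

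## SI 7. Comparison with the Spectral Formula

*Proof of Proposition 4.* For continuous $\mu\ge0$, the weighted Weyl law (Birman & Solomyak, 1970) gives

$$\lambda_\rho\sim(\Lambda/\rho)^b,\qquad \Lambda=(2\pi)^{-m}\,|B^m|\int\mu^{1/b}dx,$$

where $|B^m|$ is the volume of the unit ball. Put $I_k=\int_0^\infty(1+t^b)^{-k}dt$, so that $I_2=(1-1/b)I_1$. In (2) we then have $\kappa\sim(\Lambda I_1/p)^b$, and the denominator tends to $1/b$. With $u=T^{-1}f^*$, we also have $\sum_\rho f_\rho^2/\lambda_\rho^2=\int u^2\mu^{-1}dx$. Whenever this integral is finite, it follows that

$$
p^{2b}E_{\rm spec}\to b\,(\Lambda I_1)^{2b}\int u^2\mu^{-1}dx. \tag{SI.9}
$$

(a) By (6) and (SI.9), the limiting ratio is a fixed positive constant times

$$
\frac{\int\mu^{1-2b}u^2\,dx}{\big(\int\mu^{1/b}dx\big)^{2b}\int\mu^{-1}u^2\,dx}.
$$

Here $u$ can be any nonzero smooth function. Given $t>0$, take $\mu$ equal to $t$ on a very small ball and close to uniform outside a slightly larger one. Take $u$ supported in the small ball. The ratio is then comparable to $t^{2-2b}$, with constants independent of $t$. It is therefore arbitrarily large or small. Continuity along paths of pairs $(\mu,u)$ gives every intermediate value.

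(b) Since $\chi<m$, the function $1/\mu$ is integrable. So (SI.9) gives $E_{\rm spec}\asymp p^{-2b}$.

Let $\ell=p^{-1/(m+\chi)}$. With probability at least $c$, the ball $B(x_0,\ell)$ contains no sample. Let $v\ge0$ be a standard bump of height $1$ supported in this ball. On that event $v\in H_X$, so $v$ is orthogonal to $\hat f$ in the reproducing kernel Hilbert space. Hence, for large $p$,

$$\Big|\int e\,Av\,dx\Big|=\Big|\int uv\,dx\Big|\ge c\,\ell^m .$$

The bound in (SI.1), with $\ell$ in place of $h$, gives $\int(Av)^2\mu^{-1}dx\le C\ell^{m-4s-\chi}$. By Cauchy–Schwarz,

$$\int e^2\mu\,dx\ge c\,\ell^{m+\chi+4s}=c\,p^{-1-2bm/(m+\chi)} .$$

Finally, $1+2bm/(m+\chi)<2b$ exactly when $\chi>m/(2b-1)$. ∎

## SI 8. The Neural Tangent Kernel

*Proof of Proposition 5.* Let $t=|x-x'|$. Then $\theta_1=2\arcsin(t/(2\sqrt{v_1}))$. Under either hypothesis, $\theta_1$ is an analytic function of $t$ on $[0,\operatorname{diam}M]$, with values in $[0,\pi)$.

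Put $k(\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. Then

$$
1-\cos\theta_{l+1}=\frac{v_l}{v_{l+1}}\big(1-k(\theta_l)\big),\qquad 1-k(\theta)=\frac{\theta^2}2-\frac{\theta^3}{3\pi}+O(\theta^4),
$$

and $0\le k<1$ on $(0,\pi]$. By induction, each $\theta_l$ is analytic in $t$ on the same interval, with $\theta_l(0)=0$ and $\theta_l'(0)>0$. So $K_L$ is analytic in $t$, and

$$K_L'(0)=-\frac1\pi\sum_{l<L}K_l(0)\,\theta_l'(0)<0 .$$

Near the diagonal, $K_L=F_0(t^2)+tF_1(t^2)$ with $F_0,F_1$ smooth and $F_1(0)<0$. The function $t^2$ is smooth on $M\times M$, and its quadratic part at the diagonal is the metric. In charts, $tF_1(t^2)$ therefore expands in terms homogeneous of degrees $1,2,\dots$ in the difference of the coordinates.

A kernel with such an expansion, smooth off the diagonal, defines a classical pseudodifferential operator. Its principal symbol is the Fourier transform of the leading nonsmooth term (Hsiao & Wendland, 2008, Section 7.1). Here that term is $F_1(0)|\zeta|$, whose Fourier transform is a positive multiple of $|\xi|^{-m-1}$.

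The first odd power of $t$ in $\Sigma_2$ is $t^3$, with a positive coefficient. The same argument gives $\beta=3$ and a constant $\vartheta>0$ for the teacher of Section 3.

It remains to check positivity and injectivity. As power series in $\cos\theta$, both $k$ and $1-\theta/\pi$ have nonnegative coefficients. The linear coefficient and all even coefficients of $k$ are positive. Thus $K_L=\sum_ja_j(x\cdot x')^j$ with $a_j\ge0$, and the $a_j$ dominate a positive multiple of the coefficients of $\Sigma_2$. So all even $a_j$ are positive, and all $a_j$ are positive if $\omega>0$. Now

$$\int u\,Tu\,dx=\sum_ja_j\Big\|\int u(x)\,x^{\otimes j}dx\Big\|^2\ge0 .$$

If this vanishes and $\omega>0$, then $u$ is orthogonal to all polynomials. If it vanishes and $\omega=0$, then $u$ is orthogonal to all even polynomials, and these separate the points of $M$ because $M$ has no antipodal pair. In both cases the Stone–Weierstrass theorem gives $u=0$. ∎
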